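# Optimal Average Cost of Switched Affine Systems With Dwell-Time Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies the least average quadratic cost at which a switched affine system can be practically stabilized with dwell time $T$. Russo, Incremona and Colaneri bound this cost through sufficient Lyapunov–Metzler inequalities. Their result is improved by means of two switching laws. The first, available for every $T$, relies on matrix inequalities that are solvable exactly when the linear part is stabilizable with dwell time $T$ and the requested bound exceeds the optimum. The second is designed for small $T$. It requires a positive definite cost, a Hurwitz average system, and a stabilizability condition that is then automatic for affine terms in general position. Under these assumptions, the optimum is $\gamma T^2+O(T^{8/3})$ and the law attains it up to the remainder. The coefficient $\gamma$ does not depend on the dynamic matrices, and the exponent $8/3$ cannot be increased in general. The Lyapunov–Metzler bound, instead, is at least linear in $T$ when no affine term vanishes. Three groups of examples illustrate the results.

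*Index Terms—* Switched affine systems, dwell time, average cost, Lyapunov–Metzler inequalities.

## I. Introduction

A switched affine system is controlled by choosing, at each instant, one of finitely many affine vector fields [2], [3]. In applications such as power conversion, the operating point is an equilibrium of none of them, and the actuators impose a dwell time between commutations. The state must then oscillate around the operating point, and a quadratic cost accumulates at a positive rate. This paper asks how small that rate can be made.

### A. State of the art for switched affine systems

With arbitrarily fast switching, a Hurwitz average system suffices for asymptotic stabilization [6]. The same assumption yields practical stabilization under sampling [7] and under a dwell time [8], and the latter result has recently been extended to $p$-norm Lyapunov functions [9]. Another approach steers the state to a prescribed limit cycle, whose monodromy matrix has to be Schur [10], [11]. Open-loop periodic signals are considered in [12].

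The closest work is by Russo, Incremona and Colaneri [1]. Building on [4], [5], they give Lyapunov–Metzler inequalities under which a dwell-time switching law has average cost at most a certified number $\varepsilon$. No Hurwitz average system is needed. The condition is only sufficient, and the distance of $\varepsilon$ from the optimum is not estimated.

Averaging [3] and rounding under dwell-time constraints [13], [14] produce state errors of order $T$. A cost of order $T^2$ is therefore classical when a Hurwitz average system exists, but these estimates do not identify the least possible cost.

### B. Contributions with respect to the state of the art

First, for every $T$, we replace the sufficient condition of [1, Thm. 3] with an exact one (Theorem 1). Whenever the linear part is stabilizable with dwell time $T$, it certifies every number above the optimal average cost. This covers all bounds obtainable from [1], as well as systems that admit no solution to the inequalities of [1] and no Schur cycle.

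The main result (Theorem 5) determines the optimal cost for small $T$. For a positive definite cost, under the Hurwitz and stabilizability assumptions stated as Properties 1 and 2,
$$\varepsilon^\star(T)=\gamma T^2+O(T^{8/3}).$$
The lower bound holds for all switching signals. The upper bound is achieved by a state feedback whose convergence rate is uniform in $T$. The subsystems need not commute, and the optimal oscillation may be open-loop unstable. Theorem 9 exhibits a system for which the remainder is exactly of order $T^{8/3}$, and Proposition 8 shows that the bound of [1] is at least of order $T$ when no affine term vanishes.

Several ideas are borrowed. Finite libraries of switching words are standard for switched linear systems [3], [15], [16], and Theorem 1 adapts them to the average cost. Cycles are locally stabilized through the switching instants in [17]. The mirror symmetry in Lemma 3 is that of Strang splitting [18]. The trade-off behind the exponent $8/3$ is analogous to one studied by Müller for microstructures [19]. The schedule in Proposition 7 is a divisor method of apportionment [20] with random offsets.

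### C. Structure of the paper

Section II formulates the problem. Section III treats arbitrary dwell times, and Section IV small ones. Section V evaluates $\gamma$ and proves sharpness. Examples and conclusions follow in Sections VI and VII.

*Notation:* A prime denotes transposition, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, and $|x|_X^2=x'Xx$. The unit simplex of $\mathbb R^M$ is $\Lambda$. For $\mu\in\Lambda$, we write $A_\mu=\sum_i\mu_iA_i$ and $b_\mu=\sum_i\mu_ib_i$. The letters $k$, $c$, $\alpha$ denote positive constants that may change from line to line.

## II. Problem Setup

Consider the system
$$\dot x=A_\sigma x+b_\sigma,\qquad z=Cx,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$
with $\sigma(t)\in\Omega=\{1,\dots,M\}$, and the cost
$$J(x_0,t)=\int_0^t|z(\tau)|^2\,d\tau. \tag{2}$$

An *edge* of a piecewise constant signal is a maximal interval on which it is constant. Let $\mathcal S_T$ be the set of signals on $[0,\infty)$ whose edges all last at least $T$. A *word* $w$ is a signal with the same property on a finite interval $[0,|w|)$. Concatenating words preserves the dwell time. A *cut* of $\sigma\in\mathcal S_T$ is a time $t>0$ such that the restriction of $\sigma$ to $[0,t)$ is a word. Every interval $[t,t+T]$ contains a cut.

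With $\tilde x=[x'\ 1]'$, define
$$\tilde A_i=\begin{bmatrix}A_i&b_i\\0&0\end{bmatrix},\qquad \tilde C=[C\ \ 0],\qquad \tilde I=\operatorname{diag}(0_{n\times n},1).$$
The result to be improved, [1, Thm. 3], assumes that there are $\tilde X_i=\operatorname{diag}(X_i,1)>0$, rates $\pi_{i,j}\ge0$ and $\varepsilon>0$ such that
$$\tilde A_i'\tilde X_i+\tilde X_i\tilde A_i+\sum_{j\ne i}\pi_{i,j}(\tilde Y_j-\tilde X_i)+\tilde C'\tilde C<\varepsilon\tilde I,\qquad i\in\Omega, \tag{3}$$
where
$$\tilde Y_j=e^{\tilde A_j'T}\tilde X_je^{\tilde A_jT}+\int_0^Te^{\tilde A_j'\tau}\tilde C'\tilde Ce^{\tilde A_j\tau}d\tau .$$
Its proof provides a law with dwell time $T$ and a function $V=\tilde x'\tilde P(t)\tilde x$, with $\tilde P(t)$ in a compact set of positive definite matrices. This function does not increase at commutations and satisfies $\dot V\le-|z|^2+\varepsilon$ between them. Hence $J(x_0,t)\le V(0)+\varepsilon t$.

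The benchmark for any such result is the *optimal average cost*
$$\varepsilon^\star(T)=\sup_{x_0}\ \inf\Big\{\liminf_{t\to\infty}\frac{J(x_0,t)}t\ :\ \sigma\in\mathcal S_T,\ x(\cdot)\text{ bounded}\Big\}, \tag{4}$$
with $\inf\emptyset=\infty$. No practically stabilizing law of any structure can guarantee a smaller rate. We address two problems:

*i) for a given $T$, find a condition and a switching law that certify every $\varepsilon>\varepsilon^\star(T)$;*

*ii) determine $\varepsilon^\star(T)$ as $T\to0$, together with a feedback that attains it.*

## III. Exact Cost Certificates for Arbitrary Dwell Time

We say that the linear part is *$T$-stabilizable* if, for every $x_0$, some $\sigma\in\mathcal S_T$ drives the solution of $\dot x=A_\sigma x$ asymptotically to zero.

For a word $w$, let $\tilde\Phi_w(t)$ be the transition matrix of $\dot{\tilde x}=\tilde A_{w(t)}\tilde x$. Given $\tilde X>0$ and $\varepsilon>0$, set
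$$H_w=\tilde\Phi_w(|w|)'\tilde X\tilde\Phi_w(|w|)+\int_0^{|w|}\tilde\Phi_w'\tilde C'\tilde C\tilde\Phi_w\,dt-\tilde X-\varepsilon|w|\tilde I. \tag{5}$$
A *$\theta$-net* is a finite set $\mathcal V$ of unit vectors in $\mathbb R^{n+1}$ such that every unit vector is within distance $\theta$ of $\mathcal V$.

**Theorem 1.** Let $T,\varepsilon>0$ and let $C$ be arbitrary. The following statements are equivalent.

(a) The linear part is $T$-stabilizable and $\varepsilon>\varepsilon^\star(T)$.

(b) There are a finite set $\mathcal W$ of words, $\tilde X>0$, a $\theta$-net $\mathcal V$ with $0<\theta<1$, and scalars $\pi_{v,w},\nu_v\ge0$ such that
$$\sum_{w\in\mathcal W}\pi_{v,w}H_w+\nu_v\big(vv'-(1-\theta^2)I\big)<0,\qquad v\in\mathcal V. \tag{6}$$

In this case, apply on $[t_j,t_{j+1})$ the word
$$w_j\in\operatorname*{argmin}_{w\in\mathcal W}\tilde x(t_j)'H_w\tilde x(t_j),\qquad t_0=0,\quad t_{j+1}=t_j+|w_j|. \tag{7}$$
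Then, with $\bar\tau=\max_{\mathcal W}|w|$ and suitable $k,\alpha>0$,
$$|x(t)|\le k(1+e^{-\alpha t}|x_0|),\qquad J(x_0,t)\le\tilde x_0'\tilde X\tilde x_0+\varepsilon(t+\bar\tau) \tag{8}$$
for all $x_0$ and $t$. Moreover, $T$-stabilizability of the linear part implies $\varepsilon^\star(T)<\infty$.

*Proof:* We show that both statements are equivalent to the existence of $\mathcal W$, $\tilde X>0$ and $\eta>0$ such that
$$\min_{w\in\mathcal W}\zeta'H_w\zeta\le-\eta|\zeta|^2,\qquad\zeta\in\mathbb R^{n+1}. \tag{9}$$

Assume (b). For a unit vector $\zeta$, choose $v\in\mathcal V$ with $|\zeta-v|\le\theta$. Then $(v'\zeta)^2\ge1-\theta^2$, so (6) gives $\zeta'H_w\zeta<0$ for some $w$. Compactness of the sphere yields (9).

Conversely, assume (9) and take any $\theta$-net. For each $v$, choose $w$ with $v'H_wv\le-\eta$. Give this word weight one and the others weight zero, and let $\nu_v=\eta/(2\theta^2)$. At $\zeta=sv+u$ with $u\perp v$, the quadratic form in (6) is at most
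$$-\frac\eta2s^2+2k|s||u|-\Big(\frac{\eta(1-\theta^2)}{2\theta^2}-k\Big)|u|^2,\qquad k=\max_{\mathcal W}\|H_w\|.$$
This is negative definite for small $\theta$, which proves (b).

Next, assume (9), apply (7), and let $V_j=\tilde x(t_j)'\tilde X\tilde x(t_j)$. Then
$$V_{j+1}-V_j+\int_{t_j}^{t_{j+1}}|z|^2dt\le\varepsilon|w_j|-\eta|\tilde x(t_j)|^2. \tag{10}$$
Thus $V_{j+1}\le(1-c)V_j+\varepsilon\bar\tau$ for some $c\in(0,1)$. Since words last at most $\bar\tau$, the first bound in (8) follows. Summing (10) gives the second.

Since $|\tilde x|^2\ge1\ge|w_j|/\bar\tau$, the same sum gives $\varepsilon^\star(T)\le\varepsilon-\eta/\bar\tau$. Applying (9) to $\zeta=[x'\ 0]'$ shows that the linear part can be driven to zero. Hence (a) holds.

Finally, let the linear part be $T$-stabilizable. Every unit vector is mapped by the linear flow of some word to a vector of norm less than $1/4$. By continuity and compactness, a finite set $\mathcal W_0$ of words suffices. For system (1), each $x$ is therefore mapped by some word of $\mathcal W_0$ to a point $x^+$ with $|x^+|\le|x|/4+d$, at a cost of at most $k|\tilde x|^2$. Here $d$ and $k$ are independent of $x$. Iteration gives a uniform ultimate bound, so $\varepsilon^\star(T)<\infty$.

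Let $R=\max\{1,4d\}$ and $\tilde X=\frac83(k+1)I$. For $|x|\ge R$, we have $|x^+|\le|x|/2$ and $|\tilde x|^2\le2|x|^2$, whence
$$\min_{w\in\mathcal W_0}\tilde x'H_w\tilde x\le-2|x|^2\le-|\tilde x|^2.$$
Suppose also that $\varepsilon>\varepsilon^\star(T)$. From each $x$ with $|x|\le R$ starts a bounded trajectory along which $J(x,t)-\varepsilon t\to-\infty$ on a sequence of times. Moving these times to nearby cuts changes this quantity by a bounded amount. Hence $\tilde x'H_w\tilde x<0$ for some word $w$.

This inequality persists near $x$, so finitely many words serve the whole ball. Adding them to $\mathcal W_0$ gives (9) at all vectors $\tilde x$, and then at all $\zeta$ by homogeneity and continuity. ∎

The next corollary shows that no rate certified by [1] is lost.

**Corollary 2.** If (3) is solvable, then the statements of Theorem 1 hold with the same $T$ and $\varepsilon$.

*Proof:* Since (3) is strict, it remains true for small $\eta>0$ after appending the rows $\sqrt\eta I$ to $C$ and replacing $\varepsilon$ by $\varepsilon-\eta$. The corresponding law of [1] gives $\dot V\le-|z|^2-\eta|\tilde x|^2+\varepsilon$. As $V$ is comparable to $|\tilde x|^2$, trajectories are bounded and $\varepsilon^\star(T)\le\varepsilon-\eta$.

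The leading $n\times n$ blocks of the modified inequalities are the hypotheses of the linear version [1, Thm. 1]. Its proof provides a law for the linear part along which a function comparable to $|x|^2$ does not increase at commutations and has derivative at most $-\eta|x|^2$. This proves $T$-stabilizability. ∎

*Remark 1 (Computation):* For fixed $\mathcal W$, $\mathcal V$, $\theta$ and weights $\pi_{v,w}$, condition (6) is a linear matrix inequality in $(\tilde X,\nu,\varepsilon)$. No bound on the size of $\mathcal W$ is claimed. Only the rate $\varepsilon$ is optimized, and the transient term in (8) may exceed that of [1]. ▽

## IV. Optimal Practical Stabilization for Small Dwell Time

From now on, constants are independent of $T$ unless stated otherwise. Assume that
$$\Lambda_0=\{\mu\in\Lambda:b_\mu=0\}$$
is nonempty. Let $\Omega_0$ be the union of the supports of its elements, let $B$ have columns $b_i$, $i\in\Omega_0$, and let $E$ be the range of $B$. Two properties will be used. The first is the usual one in [1], [6], [8], [9].

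**Property 1.** The matrix $A_\lambda$ is Hurwitz for some $\lambda\in\Lambda_0$.

**Property 2.** The pair $(A_\mu,B)$ is stabilizable for every $\mu\in\Lambda_0$.

*Remark 2 (Affine terms in general position):* Property 2 holds if $E=\mathbb R^n$. It also follows from Property 1 if $A_\mu$ is constant on $\Lambda_0$. One of these cases occurs whenever any $n+1$ or fewer of the $b_i$ are affinely independent. Indeed, if $\dim E<n$, then $\Omega_0$ has at most $\dim E+1$ elements. The corresponding vectors are affinely independent, so $\Lambda_0$ is a single point. ▽

### A. The ripple problem

The scaled state $y(s)=x(Ts)/T$ obeys
$$\dot y=b_\sigma+TA_\sigma y \tag{11}$$
with unit dwell time. A *path* is a solution of $\dot y=b_\sigma$ on a compact interval, with all edges, except possibly the first and the last, lasting at least one. A *polygon* is a path on $[0,L]$ with $y(L)=y(0)$ whose edges all last at least one. Define
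$$\gamma=\inf_{\text{polygons}}\ \frac1L\int_0^L|Cy(s)|^2ds. \tag{12}$$
This number depends only on $C$ and the $b_i$. The *duty vector* of a polygon lists the fractions of time spent in each mode. It belongs to $\Lambda_0$, so polygons use only modes of $\Omega_0$.

Since some element of $\Lambda_0$ has support $\Omega_0$, we can fix $\omega_i\ge1$, $i\in\Omega_0$, with $\sum_i\omega_ib_i=0$. Given a vector $u$, hold each mode $i\in\Omega_0$ once, for the time $u_i+(1+|u|)\omega_i\ge1$. This word has displacement $Bu$ and is called a *connector*. Thus every $v\in E$ is the displacement of a connector of duration at most $k(1+|v|)$. In particular, $\gamma$ is finite.

**Lemma 3.** Let $C'C>0$. There is a constant $K$ with the following properties.

(a) Every path on $[0,L]$ satisfies $\int_0^L|Cy|^2\ge\gamma L-K$.

(b) Every path on $[0,L]$ satisfies
$$\Big|\int_0^sCy\Big|^2\le L\Big(\int_0^L|Cy|^2-\gamma L+2K\Big),\qquad0\le s\le L.$$

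(c) For each $l\ge1$, there is a polygon $(\sigma^0,y^0)$ of duration $L\in[l,l+K]$ that starts at the origin with a connector of duration at most $K$ and satisfies
$$|y^0|\le K,\qquad\int_0^L|Cy^0|^2\le\gamma L+K,\qquad\int_0^LA_{\sigma^0}y^0=0. \tag{13}$$

*Proof:* (a) The integrand $|Cy|^2-\gamma$ is positive outside the compact set $\mathcal B=\{y:|Cy|^2\le\gamma\}$. There is nothing to prove if the path misses $\mathcal B$. Otherwise, we may restrict it to the interval between its first and last visits to $\mathcal B$.

Suppose first that only modes of $\Omega_0$ occur. Extend the first and last edges by one time unit. The new endpoints are bounded and differ by a vector of $E$, so a connector of bounded duration closes the path into a polygon. By (12), the integral of $|Cy|^2-\gamma$ over this polygon is nonnegative. The added pieces contribute at most a constant $K_0$, so (a) holds with $K_0$.

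For the general case, note that if $j\notin\Omega_0$, then $-b_j$ is not a nonnegative combination of the $b_i$. Applying Farkas' lemma for each such $j$ and summing, we obtain $p$ with $p'b_i\ge0$ for all $i$ and $p'b_j\ge1$ for $j\notin\Omega_0$.

A path with endpoints in $\mathcal B$ thus spends a time at most $D=|p|\operatorname{diam}\mathcal B$ outside $\Omega_0$, on at most $D+2$ edges. The rest consists of at most $D+3$ paths of the kind already treated. This gives (a) with $K=\gamma D+(D+3)K_0$.

(b) Let $\bar y$ be the mean of $y$ on $[0,s]$. Since $y-\bar y$ is a path,
$$\int_0^s|Cy|^2=\int_0^s|C(y-\bar y)|^2+s|C\bar y|^2\ge\gamma s-K+\frac1s\Big|\int_0^sCy\Big|^2.$$
Adding (a) on $[s,L]$ proves the claim.

(c) Take a polygon with mean cost at most $\gamma+1/l$ and translate it to have zero mean. This does not increase its cost and places it in $E$. By averaging, its periodic extension has a window of length $l/2$ on which $\int(|Cy|^2-\gamma)\le1$. By (a), the same integral over any subinterval of the window is at most $1+2K$. Since paths have bounded speed, $y$ is bounded on the window independently of $l$.

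Extend the first and last edges of the window by one unit, and join both ends to the origin by connectors. This adds bounded time and cost. Call the result $(\sigma^0,y^0)$ on $[0,L/2]$, and continue it by
$$\sigma^0(L-s)=\sigma^0(s),\qquad y^0(L-s)=-y^0(s).$$
The second half also solves $\dot y=b_\sigma$ and has the same cost. The integrals of $A_{\sigma^0}y^0$ over the two halves cancel. Enlarging $K$, which preserves (a) and (b), gives (13). ∎

### B. The switching law

A polygon as in Lemma 3(c) will be called a *pattern*. Let $\mu$ be its duty vector. Under Property 2, the algebraic Riccati equation provides $X>0$ such that
$$F'X+XF<-I,\qquad F=A_\mu-BB'X. \tag{14}$$
This inequality is open in $\mu$ and $\Lambda_0$ is compact. We can therefore choose $X$ from a fixed finite set, so that the constants below do not depend on the pattern.

Given a state $x$, define
$$u=-LB'Xx,\qquad h_i=u_i+|u|\omega_i\ge0,\quad i\in\Omega_0. \tag{15}$$
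Let $w(x)$ be the word obtained from $\sigma^0$ by holding mode $i$ for an extra time $h_i$ in the initial connector, and then multiplying all durations by $T$. Since durations are only lengthened, $w(x)$ has dwell time $T$.

**Lemma 4.** Let $C'C>0$ and let Property 2 hold. There are $\rho,\delta_0,k,\alpha>0$ such that the following holds for every pattern and every $T$ with $TL\le\delta_0$. If
$$x_0\in\mathcal E=\{x:L|x|_X\le\rho\}$$
and the words $w_j=w(x(t_j))$ are applied in succession, then $x(t_j)\in\mathcal E$ for all $j$, and
$$\begin{aligned}|x(t)|&\le k(T+e^{-\alpha t}|x_0|),\\ J(x_0,t)&\le k|x_0|^2+T^2\Big(\gamma+\frac kL+kT^2L^2\Big)(t+1).\end{aligned} \tag{16}$$

*Proof:* Consider one word starting at $x\in\mathcal E$, in the scaled variables (11). Set $\xi=x/T$, $\delta=TL\le1$ and $h=\sum_ih_i$. Then
$$\sum_ih_ib_i=Bu=-\delta BB'X\xi,\qquad h+|u|\le k\delta|\xi|\le k\rho.$$
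Take $\rho$ small enough that $h+|u|\le1$. The constants in the following estimates do not depend on $\rho$.

Let $\hat y$ be the path from the origin generated by the modified pattern on $[0,L+h]$. If $L_c$ is the duration of the unmodified connector, then
$$\hat y(s+h)=y^0(s)+Bu,\qquad L_c\le s\le L.$$
In particular, $|\hat y|\le k$. Write $y=\xi+\hat y+d$, where $d(s)=T\int_0^sA_\sigma y$. Since $T(L+h)\le2\delta$, Gronwall's inequality gives
$$|y|\le k(1+|\xi|),\qquad\sup|d|\le\int_0^{L+h}|\dot d|\le k\delta(1+|\xi|).$$

We first estimate the final state
$$\xi^+=\xi+Bu+T\int_0^{L+h}A_\sigma(\xi+\hat y+d)\,ds.$$
The integral term involving $\xi$ equals $\delta A_\mu\xi+O(Th|\xi|)$, where $Th\le k\delta\rho$. The term involving $d$ is $O(\delta^2(1+|\xi|))$.

By (13), the integral of $A_\sigma\hat y$ vanishes for the unmodified pattern. The modification changes it by $O(h)$ on the connector and by $O(L|u|)$ afterwards, so its contribution is $O(\delta^2|\xi|)$. Altogether,
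$$\xi^+=(I+\delta F)\xi+O\big(\delta(\rho+\delta)|\xi|+\delta^2\big).$$
By (14), for small $\rho$ and $\delta_0$ we obtain $|\xi^+|_X\le(1-c\delta)|\xi|_X+k\delta^2$. Convexity of the square then gives
$$|\xi^+|_X^2\le(1-c\delta)|\xi|_X^2+k\delta^3. \tag{17}$$
The set $\mathcal E$ corresponds to $|\xi|_X\le\rho/\delta$, so it is invariant for small $\delta_0$. Each word lasts between $\delta$ and $2\delta$ in the original time. Iterating (17) and using $|y|\le k(1+|\xi|)$ proves the first bound in (16).

We now estimate the cost. The connector contributes at most $k(1+|\xi|^2)$. After it, $y(s+h)=y^0(s)+e(s)$, where $e(s)=\xi+Bu+d(s+h)$ satisfies
$$\sup|e|+\int|\dot e|\le k(|\xi|+\delta).$$
By Lemma 3(b) and (13), $|\int_0^sCy^0|\le\sqrt{3KL}$. Integration by parts yields
$$\Big|\int_{L_c}^L(Cy^0)'Ce\Big|\le k\sqrt L(|\xi|+\delta)\le k\big(1+L(|\xi|+\delta)^2\big).$$
Consequently,
$$\int_0^{L+h}|Cy|^2\le\gamma L+k\big(1+L\delta^2+L|\xi|^2\big). \tag{18}$$
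Summing (17) over $N$ words gives $\sum_{j<N}|\xi_j|^2\le k(|\xi_0|^2/\delta+N\delta^2)$. The cost in the original variables is $T^3$ times the scaled cost. By (18), these $N$ words therefore cost at most
$$k|x_0|^2+N\delta\,T^2(\gamma+k/L+k\delta^2).$$
At most $t/\delta+1$ words begin by time $t$, which completes the proof. ∎

The two error terms in (16) are balanced when $L$ is of order $T^{-2/3}$. We therefore use a pattern with $l=T^{-2/3}$.

Under Property 1, let $w_\lambda$ hold each mode with $\lambda_i>0$ once, for the time $T\lambda_i/\lambda_{\min}$, where $\lambda_{\min}$ is the least positive entry of $\lambda$. The proposed law is
$$w_j=\begin{cases}w(x(t_j)),&x(t_j)\in\mathcal E,\\ w_\lambda,&\text{otherwise},\end{cases}\qquad t_{j+1}=t_j+|w_j|. \tag{19}$$

### C. Main result

**Theorem 5.** Consider system (1) with $C'C>0$ and $\Lambda_0\ne\emptyset$.

(a) There is $k>0$ such that, for every $T>0$, every $x_0$ and every $\sigma\in\mathcal S_T$,
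$$\liminf_{t\to\infty}\frac{J(x_0,t)}t\ge\gamma T^2-kT^{8/3}.$$

(b) If Properties 1 and 2 hold, there are $k,\alpha,T_0>0$ such that, for $T\le T_0$, the law (19) guarantees
$$\begin{aligned}|x(t)|&\le k(T+e^{-\alpha t}|x_0|),\\ J(x_0,t)&\le k|x_0|^2+(\gamma T^2+kT^{8/3})(t+1)\end{aligned} \tag{20}$$
for all $x_0$ and $t\ge0$.

(c) If Property 2 holds and $\varepsilon^\star(T)\to0$ as $T\to0$, and in particular under the assumptions of (b), then
$$\varepsilon^\star(T)=\gamma T^2+O(T^{8/3}). \tag{21}$$

*Proof:* (a) Choose $a$ such that $|CA_ix|\le a|Cx|$ for all $i$ and $x$. Consider a solution of (11) on any window of length $L$, relabeled $[0,L]$. Set
$$d(s)=-T\int_s^LA_\sigma y,\qquad\hat y=y-d,\qquad Y(s)=\int_0^sC\hat y.$$
Then $\hat y$ is a path. Define
$$Q=\int_0^L|Cy|^2,\qquad D=\int_0^L|C\hat y|^2-\gamma L+2K.$$
Lemma 3(b) gives $|Y|^2\le LD$. Since $Y(0)=0$ and $d(L)=0$,
$$\Big|\int_0^L(C\hat y)'Cd\Big|=\Big|\int_0^LY'C\dot d\Big|\le\sqrt{LD}\,aT\int_0^L|Cy|\le aTL\sqrt{DQ}.$$
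Expanding $|C(\hat y+d)|^2$, we obtain
$$Q\ge\gamma L-2K+D-2aTL\sqrt{DQ}\ge\gamma L-2K-a^2T^2L^2Q.$$
Hence $Q/L\ge\gamma-2K/L-\gamma a^2T^2L^2$, the claim being trivial when $Q\ge\gamma L$. Take $L=T^{-2/3}$ and sum over consecutive windows. This proves (a) with $k=2K+\gamma a^2$.

(b) Since $b_\lambda=0$, the word $w_\lambda$ maps $x$ to
$$x^+=x+\frac T{\lambda_{\min}}A_\lambda x+O\big(T^2(1+|x|)\big).$$
Let $P>0$ solve $A_\lambda'P+PA_\lambda=-I$. For small $T$, it follows that $|x^+|_P\le(1-2cT)|x|_P+kT^2$.

Outside $\mathcal E$, the norm of $x$ is at least a constant times $T^{2/3}$. There, for small $T$, we have $|x^+|_P\le(1-cT)|x|_P$, and the state has norm at most $k|x|$ during the word. Thus $x(t_j)$ enters $\mathcal E$ in finite time. Up to that time, $|x(t)|\le ke^{-\alpha t}|x_0|$ and the cost is at most $k|x_0|^2$. From then on, Lemma 4 applies, since $TL\le T^{1/3}+KT\le\delta_0$. This gives (20).

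(c) Only the upper bound remains. Fix a pattern with $l=1$. Its set $\mathcal E_1$ from Lemma 4 does not depend on $T$.

By (4), from every $x_0$ some signal reaches a point where $|Cx|^2<\varepsilon^\star(T)+T$. For small $T$, the state at a cut at most $T$ later lies in $\mathcal E_1$. Lemma 4 for the fixed pattern then brings the state within distance $O(T)$ of the origin at the end of a word. This point belongs to the set $\mathcal E$ of the pattern with $l=T^{-2/3}$. A second application of Lemma 4 gives a bounded trajectory with average cost at most $\gamma T^2+kT^{8/3}$. ∎

For a singular weight $C'C$, the coefficient $\gamma$ remains optimal among laws that confine the state to a neighborhood of size $O(T)$.

**Corollary 6.** Let $C$ be arbitrary, let Properties 1 and 2 hold, and let $\gamma_-<\gamma<\gamma_+$ and $R>0$. For all sufficiently small $T$, some law of the form (19) satisfies the state bound in (20) and has average cost at most $\gamma_+T^2$. Moreover, every trajectory with $\limsup_{t\to\infty}|x(t)|\le RT$ satisfies $\liminf_{t\to\infty}J(x_0,t)/t\ge\gamma_-T^2$.

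*Proof:* Let $\gamma_\eta$ be the value (12) for the weight $C'C+\eta I$. Then $\gamma_\eta\ge\gamma$, and evaluation on fixed polygons shows that $\gamma_\eta\to\gamma$ as $\eta\to0$. Theorem 5(b) for this weight gives the first claim. Theorem 5(a) gives the lower bound $(\gamma-\eta R^2)T^2-k_\eta T^{8/3}$, and hence the second. ∎

## V. Value of the Coefficient and Limit Cases

### A. Evaluation of the coefficient

Problem (12) is nonconvex, but it admits explicit bounds and some explicit solutions.

**Proposition 7.** For every $\lambda\in\Lambda_0$,
$$\frac1{12}\min_{i\in\Omega_0}|Cb_i|^2\le\gamma\le\frac1{12}\sum_{i:\lambda_i>0}|Cb_i|^2.$$
If $M=2$ and $b_1,b_2\ne0$, then $\gamma=\frac1{12}\max_i|Cb_i|^2$. If $C'C>0$ and the $Cb_i$ are the vertices of a regular simplex centered at the origin, with $|Cb_i|=\beta>0$, then $\gamma=(M-1)\beta^2/12$.

*Proof:* On an edge of mode $i$ and duration $\tau\ge1$, the variance of $Cy$ is $|Cb_i|^2\tau^2/12$. This gives the lower bound.

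For the upper bound, use only the modes with $\lambda_i>0$. Let $\phi_i$ be independent and uniform on $[0,1)$, and set $f_i(u)=\frac12-\{\lambda_iu+\phi_i\}$, where braces denote the fractional part. Since $b_\lambda=0$, the vector $\sum_if_i(u)b_i$ is piecewise constant in $u$. It jumps by $b_j$ when $\lambda_ju+\phi_j$ is an integer, and almost surely no two jumps coincide.

Replace each jump in $[0,U]$ by one unit of time in the corresponding mode. This gives a uniformly bounded path of duration at least $U-M$. During a jump of mode $j$, the coefficient of $b_j$ sweeps $[-\frac12,\frac12]$. Given $\phi_j$, the other coefficients are independent and uniform on that interval. Each jump thus has expected cost $\frac1{12}\sum_i|Cb_i|^2$, and the expected number of jumps is $U$. Choose a realization whose cost is at most the expectation, close it by a connector, and let $U\to\infty$.

The exact values rest on the following fact. Suppose that a scalar function $f$ returns to its initial value, has one positive slope in mode $i$, and one common negative slope in the other modes. For continuous $G$, we have $\int G(f)\dot f=0$ and $\int\dot f=0$. Hence the mean of $G(f)$ equals its mean over the edges of mode $i$.

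For $M=2$, a polygon lies on a line, so its mean cost equals its mean cost in either mode. This is at least $\frac1{12}\max_i|Cb_i|^2$. Equality is attained by moving between $\pm b_i/2$, where $b_i$ is the longer vector.

For the simplex, it suffices to consider polygons of zero mean. After scaling and an isometry, $Cb_i=e_i-\mathbf 1/M\in\mathbb R^M$ and $\beta^2=1-1/M$, where $\mathbf 1$ is the vector of ones. By the fact above, each coordinate of $Cy$ has mean square at least $(1-1/M)^2/12$. The centered cycle $1,\dots,M$ with unit durations attains all these bounds, and their sum is $(M-1)\beta^2/12$. ∎

By Carathéodory's theorem, it follows that $\gamma\le\frac{n+1}{12}\max_i|Cb_i|^2$ for any number of modes. The regular simplex shows that $n+1$ cannot be replaced by anything smaller than $n$.

### B. Order of the Lyapunov–Metzler bound

The next result shows that no tuning of (3) reaches the order $T^2$. It concerns the certified bound, and not the actual cost of the law in [1].

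**Proposition 8.** Suppose that $C'C\ge qI$, $|b_i|\ge\beta$ and $\|A_i\|\le a$ for all $i$, with $q,\beta,a>0$. If $aT\le1/2$, every solution of (3) satisfies
$$\varepsilon>\frac{q\beta^2}{12a}\,T.$$

*Proof:* Let $\kappa$ be the least eigenvalue among all the $X_i$, attained by $X_i$ at a unit vector $v$, and let $\pi_i=\sum_{j\ne i}\pi_{i,j}$. Evaluate (3) at $[v'\ 0]'$. Since $|e^{A_j\tau}v|\ge e^{-a\tau}$,
$$(q-2a\kappa)\Big(1+\pi_i\frac{1-e^{-2aT}}{2a}\Big)<0.$$
Hence $\kappa>q/(2a)$.

Let $m_j=\int_0^Te^{A_j\tau}b_j\,d\tau$. For $aT\le1/2$, we have $|m_j-Tb_j|\le0.3\,T|b_j|$, so
$$\varphi:=\min_jm_j'X_jm_j\ge0.49\,\kappa\beta^2T^2.$$
Evaluating (3) at $[0\ 1]'$ gives $\varepsilon>\pi_i\varphi$.

Now follow mode $i$ from the origin and let $W=x'X_ix$. Since $\tilde x'\tilde Y_j\tilde x\ge1$, inequality (3) gives $\dot W\le\varepsilon+\pi_iW$. Therefore $\varphi\le W(T)\le\varepsilon Te^{\pi_iT}$.

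Use the first of these two estimates if $\pi_iT\ge1$, and the second otherwise. In both cases $\varepsilon\ge\varphi/(eT)$. The claim follows from $0.49/(2e)>1/12$. ∎

### C. Sharpness of the remainder

Consider three modes in $\mathbb R^4$, with $C=I$ and
$$\dot x_i=-x_i+\mathbb 1_{\sigma=i}-\tfrac13\quad(i=1,2,3),\qquad\dot x_4=-x_4+x_{\sigma-1}-x_{\sigma+1}, \tag{22}$$
where $\sigma\pm1$ is taken cyclically in $\{1,2,3\}$. The only element of $\Lambda_0$ is uniform, and $A_\lambda=-I$. Thus Properties 1 and 2 hold, and Proposition 7 gives $\gamma=1/9$.

The best ripple is a triangle, but traveling around it makes $x_4$ drift. The drift can be undone by reversing the orientation, and each reversal has a cost. The next theorem quantifies this conflict.

**Theorem 9.** For system (22), there are $c,k>0$ such that, for all sufficiently small $T$,
$$\tfrac19T^2+cT^{8/3}\le\varepsilon^\star(T)\le\tfrac19T^2+kT^{8/3}.$$

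*Proof:* The upper bound follows from Theorem 5. For the lower bound, take any signal and any initial state with $x_i\in(-\frac13,\frac23)$, $i=1,2,3$. These intervals are invariant. In scaled variables,
$$\dot y_i=\mathbb 1_{\sigma=i}-\tfrac13-Ty_i,\qquad\dot y_4=T(g-y_4),\qquad g=y_{\sigma-1}-y_{\sigma+1}.$$
Since the cost is nondecreasing in time, it suffices to estimate it on $[0,S]$, where $S$ is a cut. Terms written $O(1)$ are bounded as $S\to\infty$ for fixed $T$ and $x_0$.

*Step 1: cost of an edge.* Let $\phi(f)=3f^2/(1+3Tf)$ and $\psi(f)=\int_0^f\phi$. Then
$$\frac d{ds}\psi(y_i)=\mathbb 1_{\sigma=i}\,\phi(y_i)-y_i^2.$$
Since $\psi(y_i)$ is bounded above,
$$\int_0^S\sum_{i=1}^3y_i^2\ge\int_0^S\phi(y_\sigma)-O(1).$$
On the invariant range, $0<1+3Tf<3$. Treating $|f|\le2$ and $|f|>2$ separately gives $\phi(f)\ge3\min\{f^2,1\}/(1+6T)$.

On an edge of mode $i$, the function $y_i$ increases, with slope at least $\frac23-T$ wherever $y_i\le1$. Let $s_*$ minimize $|y_i|$ on the closed edge, and write the edge as $[s_*-u,s_*+v]$. On it,
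$$\phi(y_i(s))\ge(1-9T)\min\{\tfrac43(s-s_*)^2,3\}.$$
For $u,v\ge0$ with $u+v\ge1$, the mean of $\min\{\frac43s^2,3\}$ over $[-u,v]$ has minimum $1/9$, attained only at $u=v=\frac12$. It tends to $3$ as $u+v\to\infty$.

Call the edge *good* if $|u-\frac12|\le\frac1{30}$ and $|v-\frac12|\le\frac1{30}$, and *bad* otherwise. On bad edges, the mean is at least $\frac19+c_1$ for an absolute constant $c_1>0$. If $S_b$ is the total duration of bad edges, then
$$\int_0^S\sum_{i=1}^3y_i^2\ge(1-9T)\Big(\frac S9+c_1S_b\Big)-O(1). \tag{23}$$

*Step 2: good edges keep their orientation.* On a good edge, $s_*$ is interior, so $y_\sigma(s_*)=0$. Consider three consecutive good edges with modes $i,j,m$ and parameters $(u_r,v_r)$, $r=1,2,3$. On these edges, the slopes of $y_i$ and $y_m$ are within $kT$ of $\frac23$ or $-\frac13$. Throughout the middle edge, for small $T$,
$$y_i-y_m\ge\tfrac23(v_1+u_3)-\tfrac13(u_2+v_2)-kT\ge\tfrac4{15}-kT\ge\tfrac14.$$
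In particular, $i\ne m$. Hence the modes rotate in a fixed direction along any run of good edges. On all its edges except possibly the first and last, $g$ has a fixed sign and $|g|\ge\frac14$.

*Step 3: cost of a fixed orientation.* Divide $[0,S]$ into windows of length $L=T^{-2/3}$. A window meeting only good edges contains an interval of length at least $L/2$ on which, say, $g\ge\frac14$. There, $\dot y_4\ge T/8$ whenever $|y_4|\le\frac18$.

The strip $|y_4|\le TL/64$ is therefore crossed at most once, in a time at most $L/4$. On such a window,
$$\int y_4^2\ge\frac L4\Big(\frac{TL}{64}\Big)^2=2^{-14}.$$
A bad edge of duration $\tau\ge1$ meets at most $3\tau$ windows. Together with (23), this gives
$$\int_0^S|y|^2\ge(1-9T)\Big(\frac S9+c_1S_b\Big)+2^{-14}\max\Big\{0,\frac SL-3S_b\Big\}-O(1).$$
Either $S_b\ge S/(6L)$, or the maximum is at least $S/(2L)$. The long-run mean of $|y|^2$ is thus at least $\frac19-T+c_2T^{2/3}$, with $c_2>0$. Multiplying by $T^2$ proves the claim. ∎

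*Remark 3 (Long cycles are necessary):* A periodic trajectory of (22) with $N$ edges per period has average cost at least $T^2(\frac19-T+c/N)$ for small $T$. Indeed, if a mode $i$ is unused, then $x_i\equiv-\frac13$. Otherwise, the proof above applies. A bad edge then makes the fraction of bad time at least $1/(2N)$, while the absence of bad edges forces $|y_4|\ge\frac14$. A cycle can thus reach the accuracy (21) only with at least $cT^{-2/3}$ commutations per period, which is the order used in (19). ▽

## VI. Illustrative Examples

### A. Two benchmarks

The first affine example of [1] has $C=I$ and
$$A_1=\begin{bmatrix}-2&0.3\\-2&1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&2\\-0.3&-4\end{bmatrix},\qquad b_1=-b_2=\begin{bmatrix}1\\-1\end{bmatrix}.$$
Here $\Lambda_0=\{(\frac12,\frac12)\}$ and the average matrix is Hurwitz. Proposition 8 with $a=4.6$ shows that every solution of (3) has $\varepsilon>T/28$ when $T\le0.1$. By Theorem 5 and Proposition 7, the law (19) guarantees the optimal rate $T^2/6+O(T^{8/3})$.

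For the boost-boost converter of [1], at the operating point used there, the affine terms are $(u_1-\frac12)g_1+(u_2-\frac12)g_2$, with $u_1,u_2\in\{0,1\}$ and
$$g_1=\Big[\frac{x_2^\star}{L_1}\ \ -\frac{x_1^\star}{C_1}\ \ 0\ \ 0\Big]',\qquad g_2=\Big[0\ \ 0\ \ \frac{x_4^\star}{L_2}\ \ -\frac{x_3^\star}{C_2}\Big]'.$$
The dynamic matrix is also affine in $(u_1,u_2)$, so $A_\mu$ is the same Hurwitz matrix throughout $\Lambda_0$. Corollary 6 therefore applies to the voltage output of [1].

Since $Cg_1\perp Cg_2$, all the $|Cb_i|$ are equal. Alternating the configurations $(0,0)$ and $(1,1)$ attains the lower bound of Proposition 7. Hence $\gamma=(|Cg_1|^2+|Cg_2|^2)/48$.

### B. Subsystems with no stabilizing cycle

Let
$$A_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad A_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$
with arbitrary $b_1$, $b_2$, $C$ and $T$. Both traces vanish, so there is no Hurwitz average matrix and no Schur monodromy matrix.

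Condition (3) is also infeasible. Choose $i$ minimizing $\det X_i$, multiply the leading block of (3) by $X_i^{-1}$, and take the trace. This would give
$$\sum_{j\ne i}\pi_{i,j}\Big(\operatorname{tr}\big(X_i^{-1}e^{A_j'T}X_je^{A_jT}\big)-2\Big)<0,$$
whereas each trace is at least $2\sqrt{\det X_j/\det X_i}\ge2$.

Nevertheless, the linear part is $T$-stabilizable: mode 2 rotates any state onto the second axis in a time between $T$ and $T+\pi$, and mode 1 then contracts it. Theorem 1 provides a practically stabilizing law for every rate above the finite optimum.

### C. An open-loop unstable optimal ripple

Let $n=1$, $C=1$, $\beta\ge3$, and consider the four modes
$$\dot x=x+1,\qquad\dot x=x-1,\qquad\dot x=-x+\beta,\qquad\dot x=-x-\beta.$$
Properties 1 and 2 hold. Alternating the first two modes attains the lower bound of Proposition 7, so $\varepsilon^\star(T)=T^2/12+O(T^{8/3})$.

Let $T\le1/5$, and split the edges of the last two modes into intervals of length between $T$ and $2T$. On each interval, either $|x|\ge\beta/4$ throughout, or $|\dot x|\ge\frac34\beta e^{-2T}\ge\beta/2$ throughout. In both cases, the mean of $x^2$ is at least $\beta^2T^2/48$.

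A cycle with Schur monodromy spends more than half of its period in these modes, so its cost is at least $\beta^2T^2/96$. As $T\to0$, every design that converges to such a cycle thus loses a factor of at least $\beta^2/8$, which can be arbitrarily large.

The same example shows that Property 2 cannot be omitted from Theorem 5(b), (c). Append a state $x_2$ with $\dot x_2=x_2$ in the first two modes and $\dot x_2=-x_2$ in the last two, and take $C=I$. Property 1 still holds and $\gamma=1/12$. However, a bounded trajectory with $x_2(0)\ne0$ must asymptotically spend at least half of its time in the last two modes. Hence $\varepsilon^\star(T)\ge\beta^2T^2/96$, and (21) fails.

## VII. Conclusions

We have characterized the average cost achievable by a switched affine system under a dwell-time constraint. For any $T$ at which the linear part is stabilizable, localized matrix inequalities certify every rate above the optimum. For a positive definite cost, under Properties 1 and 2, the optimum is $\gamma T^2+O(T^{8/3})$ as $T\to0$. A feedback acting on the durations of a symmetric pattern attains this value up to the remainder, whose exponent is sharp.

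Two questions remain open: the efficient solution of (12) for general affine terms, and the value of the leading coefficient when Property 2 fails.
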